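# Exact worst-case step size range and rates of a parallel splitting augmented Lagrangian method for Stackelberg games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a parallel splitting augmented Lagrangian method in which $m$ followers respond simultaneously and a leader then moves the multiplier of a shared linear constraint with step $\alpha$. The convergence theorem of Yan and Wen for separable, strongly monotone problems is false as stated. We replace it by a necessary and sufficient condition that also covers nonseparable games. Consider all solvable games, of any dimension, that obey given bounds on the followers' strong monotonicity, pairwise Lipschitz interactions and constraint norms. The method converges on all of them if and only if a comparison matrix is positive definite and $\alpha<2/\rho-2$, where $\rho$ is the value of an explicit concave program in $m$ variables. In this range, the worst-case distance from the $k$th strategy vector to the equilibrium has exact order $k^{-1/4}$, and exact order $k^{-1/2}$ for potential games. For separable problems with prescribed matrices, we give two matrix inequalities that admit nonmonotone followers. They are sufficient for convergence, and they are necessary for convergence on all problems built on two copies of those matrices.

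**Keywords:** Stackelberg game; variational inequality; parallel splitting method; step size; convergence rate

## 1 Introduction

Let $\mathcal X_i\subseteq\mathbb R^{n_i}$ ($i=1,\dots,m$, $m\ge2$) be nonempty closed convex sets, let $\mathcal X=\prod_i\mathcal X_i\subseteq\mathbb R^n$, and let $A=(A_1,\dots,A_m)\in\mathbb R^{l\times n}$. We consider the following problem: find $u^*=(x^*,\lambda^*)\in\mathcal U=\mathcal X\times\mathbb R^l$ such that

$$
(x-x^*)^T\{f(x^*)-A^T\lambda^*\}\ge0\quad\forall x\in\mathcal X,\qquad Ax^*=b. \tag{1.1}
$$

Here $f=(f_1,\dots,f_m)$ and $f_i:\mathcal X\to\mathbb R^{n_i}$. Throughout, $f$ is continuous and (1.1) has a solution. Following Yan and Wen [1], we read (1.1) as a game in which a leader sets $\lambda$ and follower $i$ chooses $x_i$ with marginal cost $f_i$. The problem is *separable* if each $f_i$ depends only on $x_i$.

The Jacobian decomposition of the augmented Lagrangian method lets the followers act simultaneously, but it can diverge on separable convex programs [2]. One remedy is to correct the followers' output [2–4]. Another is to add proximal terms. Deng et al. [5] proved convergence with such terms, or without them for nearly orthogonal $A_i$, and Choi and Choi [6] obtained a linear rate for the proximal scheme on smooth, strongly convex problems. He, Ma and Yuan [7] found the optimal proximal coefficient for convex programs, which involves the constant $(2+\alpha)/4$. An analogous tight bound for the Chambolle–Pock method is proved in [8]. For nonseparable games, sufficient conditions for regularized splitting schemes are given in [9, 10]. A multi-block method of a different form that allows one weakly convex block appears in [11].

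A third approach leaves the followers' subproblems unchanged and relies on strong monotonicity. Wang, Desai and He [12] used it for separable, strongly convex minimization. For separable problems (1.1), Yan and Wen [1] introduced a multiplier step $\alpha$. Let $\mu_i$ be the modulus of $f_i$, let $H$ be the penalty matrix, and put $\delta_i=\delta_{\max}(A_i^THA_i)$. Their Theorem 4.2 asserts convergence when

$$
\mu_i>\frac{(m-2)\delta_i}{2}\quad(i=1,\dots,m),\qquad 0<\alpha\le\min_i\Big\{\frac{2\mu_i}{\delta_i}-(m-2)\Big\}. \tag{1.2}
$$

They name two directions for further work: weakening strong monotonicity and removing separability.

Condition (1.2) is not sufficient, as Example 6.1 shows. Inequality (4.7) of [1] omits a factor $m$. Restoring that factor leads to the condition

$$
0<\alpha<\min_i\Big\{\frac{2\mu_i}{m\delta_i}-(m-2)\Big\}, \tag{1.3}
$$

which requires $\mu_i/\delta_i$ to grow quadratically with $m$.

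The aim of this paper is to find the exact condition and to pursue both directions. We prove three results.

1. Theorem 4.5 gives the exact range of $\alpha$ for the class of nonseparable games with prescribed moduli, pairwise interaction bounds and constraint norms. For the separable class it reduces to
$$
\sum_{i=1}^m\frac{\delta_i}{\mu_i+2\delta_i}<\frac{2}{2+\alpha}. \tag{1.4}
$$
This contains (1.3), needs only linear growth in $m$, and cannot be relaxed.
2. Theorem 4.7 treats separable problems with prescribed matrices and matrix moduli of any sign, provided the subproblems are strongly monotone. Its criterion is sufficient, and it is necessary in the worst case once the matrices are duplicated.
3. Theorem 5.1 shows that, in the range of Theorem 4.5, the dimension-independent worst-case order of $\|x^k-x^*\|$ is exactly $k^{-1/4}$. For potential games it is exactly $k^{-1/2}$.

The constant $(2+\alpha)/4$ and the obstruction caused by an eigenvalue $-1$ are known from [7, 8]. To our knowledge, the exact range for interacting followers, the exact criterion for nonmonotone followers and the exponent $1/4$ are new.

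Section 2 fixes the notation and the problem class, and Section 3 states the method. Sections 4 and 5 treat convergence and its rate. Section 6 contains examples, and Section 7 concludes.

## 2 Preliminaries

We write $x_{-i}$ for the blocks of $x$ other than $x_i$, and $\mathbf 1$ for a vector of ones. For symmetric $P$, the largest eigenvalue is $\delta_{\max}(P)$. If $P\succeq0$, we put $\|v\|_P^2=v^TPv$. The penalty matrix $H$ is symmetric positive definite, and

$$
D_i=A_i^THA_i,\qquad D=\operatorname{diag}(D_1,\dots,D_m),\qquad Q=A^THA.
$$

Thus $D$ is the block diagonal part of $Q$.

**Definition 2.1** Let $M_i$ be symmetric matrices, and let $L_{ij}\ge0$ with $L_{ii}=0$. The mapping $f$ has *moduli* $M_i$ and *interaction constants* $L_{ij}$ if, for all $x,y,z\in\mathcal X$ and all $i$,

$$
(x_i-y_i)^T\{f_i(x_i,z_{-i})-f_i(y_i,z_{-i})\}\ge(x_i-y_i)^TM_i(x_i-y_i), \tag{2.1}
$$

$$
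\|f_i(z_i,x_{-i})-f_i(z_i,y_{-i})\|\le\sum_{j}L_{ij}\|x_j-y_j\|. \tag{2.2}
$$

We put $M=\operatorname{diag}(M_1,\dots,M_m)$ and always assume $M_i+D_i\succ0$. The $M_i$ may be indefinite, and $f_i$ need not be Lipschitz in $x_i$. Separable problems correspond to $L=0$.

**Definition 2.2** Let $\mu_i,\delta_i>0$, and let $K$ be a symmetric nonnegative $m\times m$ matrix with zero diagonal. The class $\mathcal C(\mu,K,\delta)$ consists of all solvable problems (1.1), of any dimensions and together with a penalty matrix $H$, for which (2.1) and (2.2) hold with

$$
M_i=\mu_iI,\qquad L_{ij}+L_{ji}\le2K_{ij},\qquad\delta_{\max}(D_i)\le\delta_i.
$$

The *comparison matrix* of the class is $\Upsilon=\operatorname{diag}(\mu)-K$. Such matrices are standard in the analysis of best responses without shared constraints [13]. When $\Upsilon\succ0$, we define

$$
\rho=\max_{\xi\in\mathbb R^m}\Big\{\sum_{i=1}^m h(\sqrt{\delta_i}\,\xi_i)-\xi^T\Upsilon\xi\Big\},\qquad
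h(s)=\begin{cases}2s-2s^2,&s\le\frac12,\\[2pt] \frac12,&s\ge\frac12.\end{cases} \tag{2.3}
$$

The objective is continuously differentiable and strongly concave, so it has a unique maximizer.

## 3 Parallel method

**Algorithm 3.1** (Parallel splitting augmented Lagrangian method)

**S0.** Choose $u^0=(x^0,\lambda^0)\in\mathcal U$ and $\alpha>0$. Set $k=0$.

**S1.** Simultaneously for $i=1,\dots,m$, find $x_i^{k+1}\in\mathcal X_i$ such that, for all $x_i\in\mathcal X_i$,

$$
(x_i-x_i^{k+1})^T\Big\{f_i(x_i^{k+1},x_{-i}^k)-A_i^T\Big[\lambda^k-H\Big(A_ix_i^{k+1}+\sum_{j\ne i}A_jx_j^k-b\Big)\Big]\Big\}\ge0. \tag{3.1}
$$

**S2.** Set

$$
\lambda^{k+1}=\lambda^k-\alpha H(Ax^{k+1}-b). \tag{3.2}
$$

Increase $k$ by one and return to S1.

We say that the method *converges* on a problem if $\{u^k\}$ converges to a solution for every $u^0\in\mathcal U$.

**Remark 3.1** On separable problems this is the iteration of [1]. The mapping in (3.1) is continuous and strongly monotone in the unknown, because $M_i+D_i\succ0$. A variational inequality with such a mapping on a nonempty closed convex set has exactly one solution [14, Theorem 2.3.3]. Hence the method is well defined.

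**Remark 3.2** Put $\Phi(y,x)=(f_i(y_i,x_{-i}))_{i=1}^m$, so that $\Phi(x,x)=f(x)$. The inequalities (3.1) are equivalent to

$$
(x-x^{k+1})^T\{\Phi(x^{k+1},x^k)-A^T\lambda^k+A^TH(Ax^k-b)+D(x^{k+1}-x^k)\}\ge0\quad\forall x\in\mathcal X. \tag{3.3}
$$

In particular, every solution of (1.1) is a fixed point of the iteration.

## 4 Convergence result

Given a vector $\zeta\in\mathbb R^m$ with positive entries, define

$$
N_1=\operatorname{diag}\Big(\frac{(L\zeta)_i}{\zeta_i}I_{n_i}\Big),\qquad
N_2=\operatorname{diag}\Big(\frac{(L^T\zeta)_i}{\zeta_i}I_{n_i}\Big),\qquad
\widehat M=M-\frac{N_1+N_2}{2},
$$

$$
R=\widehat M+\Big(1-\frac\alpha2\Big)Q,\qquad
\Gamma=\widehat M+2D-\Big(1+\frac\alpha2\Big)Q,\qquad
G=\begin{pmatrix}\frac12(R+\Gamma)+N_2&0\\0&\frac1\alpha H^{-1}\end{pmatrix}. \tag{4.1}
$$

For separable problems, $N_1=N_2=0$ and $\widehat M=M$. The first lemma compares two runs of the method.

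**Lemma 4.1** *Suppose that $\Gamma\succ0$ and $R\succeq0$, so that $G\succ0$. Let one iteration map $u=(x,\lambda)$ to $u^+$ and $\bar u=(\bar x,\bar\lambda)$ to $\bar u^+$. Put $e=x-\bar x$ and $e_+=x^+-\bar x^+$. Then*

$$
\|u^+-\bar u^+\|_G^2\le\|u-\bar u\|_G^2-\tfrac12\|e_++e\|_R^2-\tfrac12\|e_+-e\|_\Gamma^2. \tag{4.2}
$$

*Proof* Put $p=\lambda-\bar\lambda$, $p_+=\lambda^+-\bar\lambda^+$ and $\varphi=\Phi(x^+,x)-\Phi(\bar x^+,\bar x)$. Test (3.3) for each run at the output of the other run, and add the two inequalities. This gives

$$
p^TAe_+\ge e_+^T\varphi+e_+^TDe_++e_+^T(Q-D)e. \tag{4.3}
$$

Add and subtract $f_i(\bar x_i^+,x_{-i})$ in the $i$th block of $\varphi$. By (2.1) and (2.2),

$$
e_+^T\varphi\ge e_+^TMe_+-\sum_{i,j}L_{ij}\|e_{+,i}\|\,\|e_j\|.
$$

Since $2\|e_{+,i}\|\|e_j\|\le(\zeta_j/\zeta_i)\|e_{+,i}\|^2+(\zeta_i/\zeta_j)\|e_j\|^2$ and $2M-N_1=2\widehat M+N_2$, we obtain

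$$
2e_+^T\varphi\ge2e_+^T\widehat Me_++\|e_+\|_{N_2}^2-\|e\|_{N_2}^2. \tag{4.4}
$$

By (3.2), $p_+=p-\alpha HAe_+$. Hence

$$
\frac1\alpha\big(\|p\|_{H^{-1}}^2-\|p_+\|_{H^{-1}}^2\big)=2p^TAe_+-\alpha\|e_+\|_Q^2.
$$

Insert (4.3) and (4.4), and use $R+\Gamma=2\widehat M+2D-\alpha Q$ and $R-\Gamma=2(Q-D)$. The result is

$$
\frac1\alpha\big(\|p\|_{H^{-1}}^2-\|p_+\|_{H^{-1}}^2\big)+\|e\|_{N_2}^2-\|e_+\|_{N_2}^2\ge\|e_+\|_{R+\Gamma}^2+e_+^T(R-\Gamma)e.
$$

Now add $\frac12\|e\|_{R+\Gamma}^2-\frac12\|e_+\|_{R+\Gamma}^2$ to both sides. The left side becomes $\|u-\bar u\|_G^2-\|u^+-\bar u^+\|_G^2$, and the right side becomes $\frac12\|e_++e\|_R^2+\frac12\|e_+-e\|_\Gamma^2$. □

**Lemma 4.2**

*(a) If $\Gamma\succ0$ and $R\succeq0$, the method converges.*

*(b) Let $\gamma\ge0$ and $\Gamma\succeq\gamma I$. If $\alpha\ge2$ or $\widehat M\succeq\gamma I$, then $R\succeq\gamma I$.*

*Proof* (a) Apply (4.2) with $\bar u$ a solution. It follows that $\{u^k\}$ is bounded and $\sum_k\|x^{k+1}-x^k\|^2<\infty$. Put $r^k=Ax^k-b$. Then $r^{k+1}-r^k\to0$, so for each fixed $N$,

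$$
N r^k=\sum_{j=1}^{N}r^{k+j}+o(1)=\frac1\alpha H^{-1}(\lambda^k-\lambda^{k+N})+o(1)\qquad(k\to\infty).
$$

The first term on the right is bounded independently of $k$ and $N$. Dividing by $N$, which is arbitrary, shows that $r^k\to0$.

Let $\hat u$ be a cluster point of $\{u^k\}$. Passing to the limit in (3.3) along the corresponding subsequence shows that $\hat u$ solves (1.1). By (4.2), $\|u^k-\hat u\|_G$ is nonincreasing. It has a subsequence tending to zero, so $u^k\to\hat u$.

(b) If $\alpha\le2$, then $R\succeq\widehat M$. If $\alpha\ge2$, put $\kappa=\alpha/2-1\ge0$. The block diagonal part of $\Gamma$ is $\widehat M-\kappa D$, so this matrix is also $\succeq\gamma I$. The claim follows from the identity

$$
(\kappa+2)R=\kappa\Gamma+2(\widehat M-\kappa D).\qquad\square
$$

The next lemma supplies problems on which the method fails.

**Lemma 4.3** *Let $\mathcal X=\mathbb R^n$ and $b=0$. Let $T_0$ be symmetric and block diagonal with $T_0+D\succ0$, and let $T_1$ be symmetric with zero diagonal blocks. Suppose that*

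$$
P=T_0-T_1+2D-(1+\alpha/2)Q
$$

*is not positive definite. Then, for some $t\ge0$, the method has a nonconstant orbit of period two on the problem with $f(x)=(T_0+tI+T_1)x$. This problem has the solution $0$.*

*Proof* Choose $t\ge0$ and $v\ne0$ with $(P+tI)v=0$. Set

$$
x^k=(-1)^kv,\qquad\lambda^k=(-1)^{k+1}\frac\alpha2HAv.
$$

Then (3.2) holds. The expression in braces in (3.3) equals

$$
(-1)^k\Big\{-(T_0+tI)v+T_1v+\frac\alpha2Qv+Qv-2Dv\Big\}=(-1)^{k+1}(P+tI)v=0.\qquad\square
$$

The maximizer in (2.3) provides either the weights $\zeta$ for Lemma 4.1 or the data for Lemma 4.3.

**Lemma 4.4** *Suppose that $\Upsilon\succ0$. Let $\xi$ be the maximizer in (2.3), and put $y_i=\min\{\sqrt{\delta_i}\,\xi_i,\frac12\}$. Then all $\xi_i$ are positive, and*

$$
(\Upsilon\xi)_i=\sqrt{\delta_i}\,(1-2y_i),\qquad\rho=\sum_iy_i. \tag{4.5}
$$

*Moreover, the following statements hold.*

*(a) If $(1+\alpha/2)\rho<1$, there is a positive vector $\zeta$ such that all the numbers $\hat\mu_i=(\Upsilon\zeta)_i/\zeta_i$ are positive and*

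$$
\hat\rho:=\sum_i\frac{\delta_i}{\hat\mu_i+2\delta_i}<\frac2{2+\alpha}.
$$

*(b) If $(1+\alpha/2)\rho\ge1$, there is a vector $a$ with $0\le a_i\le\sqrt{\delta_i}$ for which*

$$
P(a)=\Upsilon+2\operatorname{diag}(a_i^2)-(1+\alpha/2)aa^T
$$

*is not positive definite.*

*Proof* Replacing each $\xi_i$ by $|\xi_i|$ does not decrease the objective, because $K$ is nonnegative and $h(|s|)\ge h(s)$. By uniqueness, $\xi\ge0$. The first equation in (4.5) is the stationarity condition. If $\xi_i=0$, its left side is nonpositive and its right side is positive. Hence every $\xi_i$ is positive.

For each $i$, either $y_i=\sqrt{\delta_i}\,\xi_i$ or $1-2y_i=0$. Therefore

$$
\xi^T\Upsilon\xi=\sum_iy_i(1-2y_i). \tag{4.6}
$$

Since $h(\sqrt{\delta_i}\,\xi_i)=2y_i-2y_i^2$, it follows that $\rho=\sum_iy_i$.

(a) For $\zeta=\xi$, (4.5) gives $\hat\mu_i=\delta_i(1-2y_i)/y_i\ge0$. Thus $\delta_i/(\hat\mu_i+2\delta_i)=y_i$ and $\hat\rho=\rho$. Now take $\zeta=\xi+\varepsilon\Upsilon^{-1}\mathbf 1$ with $\varepsilon>0$ small. Both $\zeta$ and $\Upsilon\zeta=\Upsilon\xi+\varepsilon\mathbf 1$ are positive, and the strict inequality for $\hat\rho$ persists by continuity.

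(b) Take $a_i=y_i/\xi_i$. By (4.6),

$$
\xi^TP(a)\xi=\sum_iy_i(1-2y_i)+2\sum_iy_i^2-(1+\alpha/2)\rho^2=\rho\{1-(1+\alpha/2)\rho\}\le0.\qquad\square
$$

We can now prove the main theorem.

**Theorem 4.5** *Algorithm 3.1 with step $\alpha>0$ converges on every problem in $\mathcal C(\mu,K,\delta)$ if and only if*

$$
\Upsilon\succ0\qquad\text{and}\qquad\alpha<\frac2\rho-2. \tag{4.7}
$$

*If (4.7) fails, the method has a nonconstant orbit of period two on a linear problem in the class with scalar strategies and one constraint. When $\Upsilon\succ0$, this problem can be taken to be a strongly convex quadratic program.*

*Proof* Suppose that (4.7) holds, and take a problem in the class. After increasing the $L_{ij}$, we may assume $L+L^T=2K$. With $\zeta$ from Lemma 4.4(a), we have $\widehat M=\operatorname{diag}(\hat\mu_iI)$.

For $x\in\mathbb R^n$, put $t_i=\|A_ix_i\|_H$, so that $t_i^2\le\delta_i\|x_i\|^2$. The triangle and Cauchy–Schwarz inequalities give

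$$
x^TQx\le\Big(\sum_it_i\Big)^2\le\hat\rho\sum_i\Big(\frac{\hat\mu_i}{\delta_i}+2\Big)t_i^2\le\hat\rho\,x^T(\widehat M+2D)x.
$$

Thus $\Gamma\succeq\{1-(1+\alpha/2)\hat\rho\}(\widehat M+2D)$. Together with Lemma 4.2(b), this yields

$$
\Gamma\succeq\gamma I,\qquad R\succeq\gamma I,\qquad\gamma:=\{1-(1+\alpha/2)\hat\rho\}\min_i\hat\mu_i>0. \tag{4.8}
$$

Convergence follows from Lemma 4.2(a).

Conversely, suppose that (4.7) fails. If $\Upsilon$ is not positive definite, take $a=0$. Otherwise take $a$ from Lemma 4.4(b). In both cases $P(a)$ is not positive definite. Apply Lemma 4.3 with

$$
n_i=l=1,\qquad H=1,\qquad A_i=a_i,\qquad T_0=\operatorname{diag}(\mu),\qquad T_1=K.
$$

The resulting problem belongs to $\mathcal C(\mu,K,\delta)$ and has an orbit of period two. If $\Upsilon\succ0$, then $x^T(T_0+T_1)x\ge|x|^T\Upsilon|x|>0$ for $x\neq0$, where $|x|$ is taken entrywise. So $f$ is the gradient of a strongly convex quadratic function. □

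**Corollary 4.6**

*(a) For $K=0$, condition (4.7) is (1.4).*

*(b) If $\mu_i=\mu_0$, $\delta_i=\delta_0$ and $K_{ij}=K_0$ for all $i\ne j$, condition (4.7) is*

$$
\mu_0-(m-1)K_0>\Big(m-2+\frac{\alpha m}2\Big)\delta_0.
$$

*Proof* In (a), the stationarity condition in (4.5) is solved by $\xi_i=\sqrt{\delta_i}/(\mu_i+2\delta_i)$. In (b), $\Upsilon\succ0$ means $\mu_0>(m-1)K_0$, and the solution is $\xi_i=\sqrt{\delta_0}/(\mu_0-(m-1)K_0+2\delta_0)$. In both cases $\sqrt{\delta_i}\,\xi_i<\frac12$, so $\rho=\sum_i\sqrt{\delta_i}\,\xi_i$. □

Condition (1.3) implies $\mu_i/\delta_i+2>m(1+\alpha/2)$ for every $i$, and hence implies (1.4).

We next use the matrices $A_i$ themselves and drop monotonicity. Fix $A_i$, $H$ and symmetric $M_i$ with $M_i+D_i\succ0$. For $d\ge1$, let $\mathcal S_d$ be the class of solvable separable problems with constraint matrices $I_d\otimes A_i$, penalty matrix $I_d\otimes H$ and moduli $I_d\otimes M_i$. The sets $\mathcal X_i$ and the right-hand side are arbitrary.

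**Theorem 4.7** *For $\alpha>0$, the following statements are equivalent.*

*(i) $M+2D-(1+\alpha/2)Q\succ0$ and $M+(1-\alpha/2)Q\succeq0$.*

*(ii) The method converges on every problem in $\mathcal S_d$, for every $d\ge1$.*

*(iii) The method converges on every problem in $\mathcal S_2$.*

*If $M\succeq0$ or $\alpha\ge2$, the first inequality in (i) implies the second, and (i) is also equivalent to convergence on every problem in $\mathcal S_1$.*

*Proof* The two matrices in (i) are $\Gamma$ and $R$. Up to a permutation of coordinates, their counterparts for $\mathcal S_d$ are $I_d\otimes\Gamma$ and $I_d\otimes R$. So Lemma 4.2(a) shows that (i) implies (ii), and (ii) clearly implies (iii).

If $\Gamma$ is not positive definite, Lemma 4.3, applied to the $d$-fold matrices with $T_0$ the matrix of moduli and $T_1=0$, gives a nonconvergent orbit in each $\mathcal S_d$. Together with Lemma 4.2(b), this also proves the last assertion.

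It remains to disprove (iii) when $\Gamma\succ0$ and $R$ has a negative eigenvalue. The matrix

$$
Y(c)=\frac{1+c}2R+\frac{1-c}2\Gamma=M+(1-c)D+\Big(c-\frac\alpha2\Big)Q
$$

equals $\Gamma$ at $c=-1$ and $R$ at $c=1$. Hence $Y(c)v=0$ for some $c\in(-1,1)$ and some real $v\ne0$. Put $z=c+\mathrm i\sqrt{1-c^2}$ and

$$
Z=M+(1-\bar z)D+\Big(\bar z+\frac{\alpha}{z-1}\Big)Q.
$$

Since $|z|=1$, the real part of $1/(z-1)$ is $-\frac12$. Thus the real part of $Z$ is $Y(c)$, and $Zv=\mathrm iw$ for a real vector $w$.

Identify $\mathbb R^{2n_i}$ with $\mathbb C^{n_i}$, so that the duplicated matrices act as the original ones. If $v_i\ne0$, take $\mathcal X_i=\mathbb C^{n_i}$ and

$$
B_i=-\frac{w_iv_i^T+v_iw_i^T}{\|v_i\|^2}+\frac{w_i^Tv_i}{\|v_i\|^4}v_iv_i^T.
$$

This matrix is real and symmetric, and $B_iv_i=-w_i$. If $v_i=0$, take $\mathcal X_i=\{0\}$ and $B_i=0$.

Let $b=0$ and $f_i(x_i)=(M_i+\mathrm iB_i)x_i$. Multiplication by $\mathrm iB_i$ is skew-symmetric as a real linear map, so (2.1) holds. The origin is a solution, and the problem belongs to $\mathcal S_2$. Set

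$$
x^k=z^kv,\qquad\lambda^k=-\frac{\alpha z^{k+1}}{z-1}HAv.
$$

Then (3.2) holds, and the $i$th block of the expression in braces in (3.3) is $\mathrm iz^{k+1}(B_iv_i+w_i)$. This block vanishes unless $\mathcal X_i=\{0\}$, so (3.3) holds too. Finally, $\|x^{k+1}-x^k\|=|z-1|\,\|v\|>0$ for all $k$, so the orbit does not converge. □

For $M=0$, condition (i) reads $D\succ\frac{2+\alpha}4Q$, which is a condition of the type found in [7].

## 5 Convergence rate

A problem is a *potential game* if $f=\nabla\theta$ for a function $\theta$ that is continuously differentiable on a neighborhood of $\mathcal X$. For a solution $u^*$, put

$$
E=\|x^0-x^*\|^2+\|\lambda^0-\lambda^*\|_{H^{-1}}^2.
$$

**Theorem 5.1** *Suppose that (4.7) holds. There are constants $c,C>0$, depending only on $\mu,K,\delta,\alpha$, such that the following statements hold for every $k\ge1$.*

*(a) For every problem in $\mathcal C(\mu,K,\delta)$, every starting point and every solution,*
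$$\|x^k-x^*\|^2\le CE\,k^{-1/2}.$$

*(b) For every potential game in the class, every starting point and every solution,*
$$\|x^k-x^*\|^2\le CE\,k^{-1}.$$

*(c) The class contains a separable linear problem, with a unique solution and a starting point with $E>0$, for which $\|x^k-x^*\|^2\ge cE\,k^{-1/2}$. It also contains such a potential game for which $\|x^k-x^*\|^2\ge cE\,k^{-1}$. These problems depend on $k$.*

The proof of (a) uses the monotonicity of successive differences, as in [5]. The example in (c) uses a shift operator, a familiar source of lower bounds for averaged iterations [15]. Slow last iterates are also known in a different setting, namely for the duality gap in convex–concave problems [16].

*Proof* Replacing $(A,b,\lambda)$ by $(H^{1/2}A,H^{1/2}b,H^{-1/2}\lambda)$, we may assume $H=I$. Below, $C$ denotes constants depending only on $\mu,K,\delta,\alpha$. Choose $\zeta$ as in the proof of Theorem 4.5. Then $\|A\|$ and $\|G\|$ are bounded by such constants. Put

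$$
e^k=x^k-x^*,\quad \Delta^k=x^k-x^{k-1},\quad r^k=Ae^k,\quad V_k=\|u^k-u^*\|_G^2,\quad U_k=\|u^{k+1}-u^k\|_G^2.
$$

(a) Apply Lemma 4.1 to the pairs $(u^k,u^*)$ and $(u^{k+1},u^k)$. By (4.8),

$$
V_k-V_{k+1}\ge\gamma(\|e^k\|^2+\|e^{k+1}\|^2),\qquad U_k-U_{k+1}\ge\gamma\|\Delta^{k+1}\|^2. \tag{5.1}
$$

By (3.2), $U_k\le C(\|e^k\|^2+\|e^{k+1}\|^2)$. Since $V_0\le CE$ and $U_k$ is nonincreasing, we get

$$
\sum_{k\ge0}\|e^k\|^2\le CE,\qquad\sum_{k\ge0}U_k\le CE,\qquad U_k\le\frac{CE}{k+1}. \tag{5.2}
$$

The triangle inequality gives $\sqrt{V_k}-\sqrt{V_{k+1}}\le\sqrt{U_k}$. Therefore

$$
\gamma\|e^k\|^2\le V_k-V_{k+1}\le2\sqrt{V_0U_k}\le CE\,(k+1)^{-1/2}.
$$

(b) Let $\nu>0$ be the smallest eigenvalue of $\Upsilon$. With $t_i=\|x_i-y_i\|$, (2.1) and (2.2) give

$$
(x-y)^T(f(x)-f(y))\ge t^T\Upsilon t\ge\nu\|x-y\|^2.
$$

So $\theta$ is $\nu$-strongly convex on $\mathcal X$. Define

$$
\psi(\lambda)=\max_{x\in\mathcal X}\{\lambda^T(Ax-b)-\theta(x)\},
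$$

and let $x(\lambda)$ be the maximizer. The function $\psi$ is convex and has the subgradient $Ax(\lambda)-b$ at $\lambda$. Also $\psi(\lambda^*)=-\theta(x^*)$. Comparing $x(\lambda)$ with $x^*$ in the maximization gives

$$
\psi(\lambda)-\psi(\lambda^*)\ge\frac\nu2\|x(\lambda)-x^*\|^2. \tag{5.3}
$$

For $k\ge1$, put $\tilde\lambda^k=\lambda^{k-1}-r^k$ and $g_k=\psi(\tilde\lambda^k)-\psi(\lambda^*)\ge0$. By (3.3),

$$
(x-x^k)^T\{f(x^k)-A^T\tilde\lambda^k+\omega^k\}\ge0\quad\forall x\in\mathcal X,
$$

where $\omega^k=\Phi(x^k,x^{k-1})-f(x^k)+(D-Q)\Delta^k$. By (2.2), $\|\omega^k\|\le C\|\Delta^k\|$. Strong convexity now yields

$$
\|x^k-x(\tilde\lambda^k)\|\le\frac{\|\omega^k\|}\nu,\qquad
\psi(\tilde\lambda^k)\le(\tilde\lambda^k)^Tr^k-\theta(x^k)+\frac{\|\omega^k\|^2}{2\nu}. \tag{5.4}
$$

Since $\psi(\lambda^*)\ge(\lambda^*)^Tr^k-\theta(x^k)$, we obtain

$$
\begin{aligned}
g_k&\le(\tilde\lambda^k-\lambda^*)^Tr^k+C\|\Delta^k\|^2\\
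&=\frac{\|\lambda^{k-1}-\lambda^*\|^2-\|\lambda^k-\lambda^*\|^2}{2\alpha}+\Big(\frac\alpha2-1\Big)\|r^k\|^2+C\|\Delta^k\|^2.
\end{aligned}
$$

Summing and using (5.2) gives $\sum_{k\ge1}g_k\le CE$.

Next, $\tilde\lambda^{k+1}-\tilde\lambda^k=-\alpha r^{k+1}+(\alpha-1)A\Delta^{k+1}$. The subgradient inequality at $\tilde\lambda^{k+1}$, the first estimate in (5.4) and Young's inequality give

$$
\begin{aligned}
g_{k+1}-g_k&\le(Ax(\tilde\lambda^{k+1})-b)^T(\tilde\lambda^{k+1}-\tilde\lambda^k)\\
&\le-\alpha\|r^{k+1}\|^2+C\|r^{k+1}\|\|\Delta^{k+1}\|+C\|\Delta^{k+1}\|^2\le C_1\|\Delta^{k+1}\|^2,
\end{aligned}
$$

where $C_1$ is a constant of the same kind as $C$. By (5.1), the sequence $J_k=g_k+(C_1/\gamma)U_k$ is nonincreasing. Its sum is at most $CE$, so $J_k\le CE/k$. Finally, $\gamma\|\Delta^k\|^2\le U_{k-1}$, and (5.2)–(5.4) imply

$$
\|e^k\|^2\le C\|\Delta^k\|^2+\frac4\nu g_k\le\frac{CE}k.
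$$

(c) In both examples we take $b=0$, $H=I$, $x^0=0$ and no set constraints. The followers $i\ge2$ have $f_i(x_i)=\mu_ix_i$ and $A_i=0$. Put $s=\mu_1+\delta_1$ and $q=\alpha\delta_1/(2s)$.

Testing (2.3) with the vector whose only nonzero entry is $\xi_1=\sqrt{\delta_1}/(\mu_1+2\delta_1)$ gives $\rho\ge\delta_1/(\mu_1+2\delta_1)$. Hence (4.7) implies $0<q<1$.

Let $S$ be the $k\times k$ matrix with ones on the first subdiagonal and zeros elsewhere. Then $W=(I-S)^{-1}$ is the lower triangular matrix of ones, and $W+W^T=I+\mathbf 1\mathbf 1^T$. For $x_1=(y,z)\in\mathbb R^k\times\mathbb R$, define

$$
A_1x_1=\sqrt{\delta_1}\,y,\qquad
f_1(y,z)=\begin{pmatrix}\mu_1y+s(W-W^T)y+\sqrt{\mu_1s}\,z\mathbf 1\\ \mu_1z-\sqrt{\mu_1s}\,\mathbf 1^Ty\end{pmatrix}.
$$

The matrix of $f_1$ is $\mu_1I$ plus a skew-symmetric matrix. So the problem belongs to the class, and its only solution is $0$.

The first follower's subproblem gives $z^{j+1}=\sqrt{s/\mu_1}\,\mathbf 1^Ty^{j+1}$ and

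$$
\sqrt{\delta_1}\,\lambda^j=s(I+W-W^T+\mathbf 1\mathbf 1^T)y^{j+1}=2sWy^{j+1}.
$$

Since $\mathbf 1^T(I-S)\lambda$ is the last coordinate $\lambda_k$ of $\lambda$, it follows that

$$
\lambda^{j+1}=\{(1-q)I+qS\}\lambda^j,\qquad(z^{j+1})^2=\frac{\delta_1}{4\mu_1s}(\lambda_k^j)^2.
$$

Let $\pi_j=\binom{k-1}{j}q^j(1-q)^{k-1-j}$, and choose $\lambda^0_{k-j}=\pi_j$ for $j=0,\dots,k-1$. Then

$$
\lambda_k^{k-1}=\sum_j\pi_j^2=\|\lambda^0\|^2=E.
$$

The binomial distribution $(\pi_j)$ has variance at most $k/4$. By Chebyshev's inequality, it puts mass at least $3/4$ within distance $\sqrt k$ of its mean. That interval contains at most $3\sqrt k$ integers, so the Cauchy–Schwarz inequality gives $E\ge3/(16\sqrt k)$. Consequently,

$$
\|x^k\|^2\ge(z^k)^2=\frac{\delta_1}{4\mu_1s}E^2\ge\frac{3\delta_1}{64\mu_1s}\,\frac{E}{\sqrt k}.
$$

For the potential game, take $n_1=l=1$, $f_1(x_1)=\mu_1x_1$ and $\lambda^0=1$, so that $E=1$. Put $\tau=\min\{\delta_1/s,1/(2\alpha)\}$, and choose $A_1=a>0$ with $a^2/(\mu_1+a^2)=\tau/k$. Then $a^2\le\delta_1$, and

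$$
x_1^{j+1}=\frac{a\lambda^j}{\mu_1+a^2},\qquad\lambda^{j+1}=\Big(1-\frac{\alpha\tau}k\Big)\lambda^j.
$$

Bernoulli's inequality gives $\lambda^{k-1}\ge\frac12$. Hence $(x_1^k)^2\ge\tau/(4sk)$. □

## 6 Examples

All values in this section are obtained by exact calculation.

**Example 6.1** A counterexample to Theorem 4.2 of [1].

Let $m=3$, $\mathcal X_i=\mathbb R$, $f_i(x_i)=x_i$, $A_i=H=\alpha=1$ and $b=0$. Condition (1.2) holds, and the unique solution is $0$. When the followers start from a common value $x^0$, the iteration is

$$
2x^{k+1}=\lambda^k-2x^k,\qquad\lambda^{k+1}=\lambda^k-3x^{k+1}.
$$

It has the unbounded orbit $x^k=(-2)^k$, $\lambda^k=(-2)^{k+1}$.

**Example 6.2** Step size ranges.

Table 1 compares (1.2) and (1.3) with the exact range. In the last row, the maximizer in (2.3) is $\xi=(1/4,1/8)$ and $y=(1/2,1/8)$. The range there is the same for all $\delta_1\ge4$, which illustrates the role of the constant branch of $h$.

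**Table 1** Ranges of $\alpha>0$

| $\mu$ | $\delta$ | $K_{ij}$, $i\ne j$ | Claimed by (1.2) | Given by (1.3) | $\rho$ | Exact range |
|---|---|---|---|---|---|---|
| $(1,1,1)$ | $(1,1,1)$ | $0$ | $\alpha\le1$ | empty | $1$ | empty |
| $(3,3,3)$ | $(1,1,1)$ | $0$ | $\alpha\le5$ | $\alpha<1$ | $3/5$ | $\alpha<4/3$ |
| $(0.1,20,20)$ | $(1,1,1)$ | $0$ | empty | empty | $131/231$ | $\alpha<200/131$ |
| $(6,6,6)$ | $(1,1,1)$ | $1$ | not covered | not covered | $1/2$ | $\alpha<2$ |
| $(1,10)$ | $(\delta_1,1)$, $\delta_1\ge4$ | $2$ | not covered | not covered | $5/8$ | $\alpha<6/5$ |

**Example 6.3** A nonmonotone follower.

Consider separable problems with $A_i=H=I$ and $M_i=\sigma_iI$, where $-1<\sigma_1<0$ and $\sigma_i>0$ for $i\ge2$. Condition (i) of Theorem 4.7 is equivalent to

$$
\alpha<2,\qquad\sum_i\frac1{\sigma_i+2}<\frac2{2+\alpha},\qquad\sum_i\frac1{\sigma_i}\le-\frac2{2-\alpha}.
$$

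Indeed, the middle inequality expresses $\Gamma\succ0$. If $\alpha\ge2$, then $R$ has a negative diagonal entry. If $\alpha<2$, the matrix $\operatorname{diag}(\sigma)+(1-\alpha/2)\mathbf 1\mathbf 1^T$ has at least $m-1$ positive eigenvalues. It is therefore positive semidefinite exactly when its determinant is nonnegative, which is the last inequality.

All three inequalities hold for $\sigma=(-1/4,20,20)$ and $\alpha=1/2$.

## 7 Conclusion

For games with given moduli, pairwise interaction bounds and constraint norms, condition (4.7) determines exactly which multiplier steps make the parallel splitting method converge on the whole class. It corrects the theorem of [1] and removes its separability assumption. Within this range, the worst-case order of the last-iterate distance is $k^{-1/4}$, and $k^{-1/2}$ for potential games. For separable problems, Theorem 4.7 also removes the assumption that every follower is monotone.

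These are worst-case statements, and a particular game may allow a larger step or converge faster. Two questions remain open. First, our class constrains only the sums $L_{ij}+L_{ji}$, and we have not determined the exact range for a prescribed nonsymmetric $L$. Second, the rotating example in Theorem 4.7 is not a potential game, so nonconvex potential games may admit a larger range.
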